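# The Price of a Fixed Group Size for Information Freshness in Uplink Multiuser MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how much the age of information (AoI) increases when a multi-antenna base station (BS) schedules the same number of devices in every slot. We use the model of Liu, Wang and Chen, with zero-forcing reception, identical link statistics, arbitrary weights and unobserved Bernoulli arrivals. Their fixed scheduling (FS) policy uses the throughput-maximizing group size $n^*$. We prove that the worst-case price of this size, over all channels and networks, is exactly $e$. No policy of size $n^*$ has a better approximation ratio, and FS with retuned weights achieves it, even against a scheduler that knows all arrivals in advance. Retuning is necessary. On every fixed channel, the original weights give both FS and dynamic scheduling (DS) a worst-case ratio of $\Theta(\sqrt N)$ for $N$ devices, whereas retuned DS has ratio at most $1+\sqrt2$. Finally, no size chosen from the channel alone can guarantee a ratio below $e^{1/e}\approx1.445$. For saturated traffic, this constant is achievable as the number of antennas tends to infinity.

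## I. Introduction

The age of information measures how old the newest update held by a receiver is. A BS with several antennas can lower it by decoding several devices in one slot, but each additional transmitter makes the others less reliable. The size of the scheduled group is therefore a central design choice. Chen *et al.* [2] studied this choice for devices that always hold a fresh update.

Liu, Wang and Chen [1] considered random arrivals that are not reported to the BS. Their DS policy minimizes a Lyapunov drift over all groups, with weights tuned by a convex program. Their FS policy considers only groups of the throughput-maximizing size $n^*$. They proved the same AoI upper bound for both policies in symmetric networks, and their simulations led them to suggest FS for asymmetric networks too. The ratio between their upper and lower bounds is unbounded, so it remained unknown how far either policy can be from optimal.

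The closest constant-factor guarantees assume success probabilities that may differ across devices but do not depend on the group. For Bernoulli arrivals, Kadota and Modiano [3] proved a ratio of 4 under full observations. Zhao and Kadota [4] obtained this ratio with unobserved arrivals and several transmissions per slot. The guarantee in [5], the single-antenna predecessor of [1], degrades with the smallest arrival rate. Rajagopalan *et al.* [6] treat group-dependent transmission times for devices that generate updates at will. None of these works determines the cost of fixing the group size.

Our contributions, all in the model of [1], are as follows.

- We prove a universal lower bound that is within a factor $1+\sqrt2$ of DS with retuned weights. With the weights of [1], DS and FS have worst-case ratio $\Theta(\sqrt N)$ on every fixed channel (Theorems 1–3).
- We show that the worst-case price of size $n^*$ is exactly $e$, and that retuned FS achieves it. A smaller size, computed from the channel alone, guarantees $2.43$ (Theorems 4 and 5).
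- We show that no size computed from the channel alone guarantees less than $e^{1/e}$. For saturated traffic and a growing antenna array, we find the asymptotic price of every size whose price stays bounded, and deduce that $e^{1/e}$ is sharp there (Theorem 6).

Several tools are borrowed. The drift comparison with arrival-independent weights follows [3], [4]. One term of our lower bound is a slotted, buffered counterpart of the rate–age tradeoff of İnan and Telatar [7]. Another corresponds to the randomized threshold policies of [8]. One construction runs a virtual process for each device, as in [9].

***Notations:*** $x^+=\max\{x,0\}$, and $\mathbf 1_S$ is the indicator vector of a set $S$. We often use the following standard fact. If $f\in[0,1]^N$ and $\sum_if_i\le k$ for an integer $k$, then $f=\mathbb E[\mathbf 1_S]$ for a random set $S$ with $|S|\le k$. If $\sum_if_i=k$, then $|S|=k$.

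## II. System Model and Problem Formulation

### A. Network Model

A *channel* is a pair $(M,s)$. Here $M$ is the number of antennas, and $s>0$ is the decoding threshold divided by the mean received signal-to-noise ratio (SNR). As in [1], when $n\le M$ devices transmit, each succeeds independently with probability
$$p_n=e^{-s}\sum_{m=0}^{M-n}\frac{s^m}{m!}.$$
We set $p_0=0$. Let $C=\max_n np_n$, and let $n^*$ be any maximizer.

A *network* consists of $N\ge M$ devices with weights $\omega_i>0$ and independent Bernoulli arrivals of rates $\lambda_i\in(0,1]$. Each device keeps only its newest update. Its local age satisfies $d_{t+1,i}=1$ after an arrival in slot $t$, and $d_{t+1,i}=d_{t,i}+1$ otherwise.

In slot $t$, the BS schedules a set $S_t$ of at most $M$ devices. A scheduled device is *active*, and transmits, if it holds an undelivered update. The BS learns which scheduled devices were active, and it learns the local age of every delivered update.

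### B. Information Freshness Metric and Problem Formulation

The AoI satisfies $D_{t+1,i}=d_{t,i}+1$ after a delivery in slot $t$, and $D_{t+1,i}=D_{t,i}+1$ otherwise. Initially $d_{0,i}=D_{0,i}=1$. A device holds an undelivered update exactly when $D_{t,i}>d_{t,i}$. The cost of a policy $\pi$ is
$$J^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\omega_i\,\mathbb E[D_{t,i}].$$

An *admissible* policy may randomize and may use the BS's whole history $\mathcal H_t$. An *informed* policy also sees all past and current local ages. Let $J^*$ and $J^\circ$ be the infimal costs in these two classes. Let $J_K^*$ be the infimum over admissible policies that schedule exactly $K$ devices in every slot. Then $J^\circ\le J^*\le J_K^*$.

On a given channel, the *price of size $K$* is
$$R_K=\sup_{\text{networks}}J_K^*/J^*.$$
A network is *saturated* if $\lambda_i=1$ for all $i$. Every scheduled device is then active. We write $R_K^{\rm sat}\le R_K$ for the supremum over saturated networks.

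### C. Reliability Loss and Throughput Loss

Our bounds involve the quantities
$$a_K=\frac{1+1/p_K}{1+1/p_1}\le\frac{p_1}{p_K},\qquad b_K=\frac{C}{Kp_K},\qquad \rho_K=\max\{a_K,b_K\}.$$
The first measures lost reliability and the second lost throughput. For $\theta>1$, let $K(\theta)$ be the largest $K\le n^*$ with $p_1/p_K\le\theta$.

**Lemma 1.**

1. *On every channel, $p_1/p_{n^*}<e$.*
2. *On every channel, $a_{K(\theta)}\le\theta$ and $b_{K(\theta)}\le\theta/(e\ln\theta)$.*
3. *Fix an integer $k\ge1$, put $s=Me^{1/k}$, and let $M\to\infty$. Then $p_1\to0$, and $p_1/p_n\to e^{(n-1)/k}$ for each fixed $n$. Moreover, $n^*=k$ for all large $M$.*

*Proof:* See Appendix A. ∎

## III. A Universal Lower Bound

Let $\Psi$ be the convex hull of the vectors $p_{|S|}\mathbf 1_S$ with $|S|\le M$. Every $q\in\Psi$ satisfies $q_i\le p_1$ and $\sum_iq_i\le C$. For $r\in(0,1]$, $u\ge0$ and $q>0$, define
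$$H(u)=\sum_{k\ge1}(u-k)^+,\qquad F_r(u)=\frac ur+H(u),$$
$$L_r(q)=1+\frac1r+\max_{u\ge0}\{u-qF_r(u)\}.$$
Since $H$ is affine between consecutive integers, an integer attains the maximum. Taking $u=1/q-1/r$ and using $H(u)\le u^2/2$ gives
$$L_r(q)\ge1+\frac1{2q}+\frac q{2r^2},\qquad 0<q\le r.\tag{1}$$

**Theorem 1.** *Let $\pi$ be an informed policy of finite cost. Its expected delivery rates have a limit point $q\in\Psi$, with $0<q_i\le\lambda_i$, such that*
$$J^\pi\ge\frac1N\sum_i\omega_i\max\Big\{L_{\lambda_i}(q_i),\ L_{p_1}(q_i),\ \frac1{\lambda_i}+\frac1{p_1}\Big\}.\tag{2}$$
*If the network is saturated and $\pi$ always schedules $K$ devices, then $p_1$ can be replaced by $p_K$, and $\sum_iq_i\le Kp_K$.*

*Proof:* See Appendix B. ∎

**Remark 1.** The lower bound of [1] allows total throughput $Mp_1$ in place of $C$. At low SNR we have $C=p_1$, so that bound can be too small by a factor approaching $M$. The minimum of (2) over $q$ is always within a factor $1+\sqrt2$ of $J^*$, by the proof of Theorem 3.

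## IV. Dynamic Scheduling Policy

### A. Drift Policies and Their Upper Bound

Fix weights $\beta_i>0$, and let $G_{t,i}=\mathbb E[D_{t,i}-d_{t,i}\mid\mathcal H_t]$. Let $n_t(S)$ count the devices of $S$ that hold an undelivered update. Minimizing the drift of [1] is the same as maximizing
$$W_t(S)=\mathbb E\Big[p_{n_t(S)}\sum_{i\in S}\beta_i(D_{t,i}-d_{t,i})\,\Big|\,\mathcal H_t\Big].$$
DS maximizes over $|S|\le M$, and FS-$K$ maximizes over $|S|=K$. FS is FS-$n^*$.

The *action space reduction* of [1] keeps only one set of each size, formed by the devices with the largest $\beta_iG_{t,i}$. All our results on these policies hold with or without this reduction, under any tie-breaking rule.

Let $\Psi_K=\{\psi\in[0,p_K]^N:\sum_i\psi_i\le Kp_K\}$.

**Lemma 2.** *Let $\psi$ have positive entries, with $\psi\in\Psi$ for DS and $\psi\in\Psi_K$ for FS-$K$. With $\beta_i=\omega_i/\psi_i$, the cost of the policy is at most*
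$$U(\psi)=\frac1N\sum_i\omega_i\Big(\frac1{\psi_i}+\frac1{\lambda_i}\Big).$$

*Proof:* See Appendix C. ∎

### B. The Original Weights

The tuning rule of [1] minimizes $\sum_i\omega_i/(\lambda_i\psi_i)$ over $\Psi$ and sets $\beta_i=\omega_i/(\lambda_i\psi_i)$. This favors rarely updated devices too strongly.

**Theorem 2.** *Fix a channel, and run DS or any FS-$K$ with the original weights. The supremum of its cost divided by $J^*$, over networks with at most $N$ devices, is $\Theta(\sqrt N)$. The implied constants depend only on the channel.*

*Proof:* See Appendix D. ∎

### C. The Retuned Weights

The *retuned* policies use $\beta_i=\omega_i/\psi_i$, where $\psi$ minimizes $\sum_i\omega_i/\psi_i$. The minimum is taken over $\Psi$ for DS and over $\Psi_K$ for FS-$K$. In the latter case, $\psi_i=\min\{p_K,\nu\sqrt{\omega_i}\}$, with $\nu$ chosen so that $\sum_i\psi_i=Kp_K$.

**Theorem 3.** *On every channel and network, retuned DS has cost at most $(1+\sqrt2)J^\circ$.*

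*Proof:* See Appendix C. ∎

## V. Fixed Scheduling Policies

### A. Bounds for Every Size

**Theorem 4.** *On every channel and for every $1\le K\le M$,*
$$\max\{a_K,b_K\}\le R_K^{\rm sat}\le R_K\le\max\Big\{a_K,\ b_K+\sqrt{1+b_K^2}\Big\}.\tag{3}$$
*On every network, the cost of retuned FS-$K$ is at most $J^\circ$ times the right side of (3).*

*Proof:* See Appendices C and E. ∎

### B. The Throughput-Maximizing Size

**Theorem 5.** *The worst-case price of size $n^*$ is*
$$\sup_{M,s}R_{n^*}=e.$$
*Retuned FS has cost less than $eJ^\circ$ on every channel and network. On each channel with $a_{n^*}\ge1+\sqrt2$, we have $R_{n^*}=a_{n^*}$. In contrast, retuned FS-$K$ with $K=K(2.43)$ always has cost at most $2.43J^\circ$.*

*Proof:* Since $b_{n^*}=1$, Theorem 4 and Lemma 1(1) give
$$a_{n^*}\le R_{n^*}\le\max\{a_{n^*},1+\sqrt2\}<e,$$
together with the guarantee for FS. On the channels of Lemma 1(3), $a_{n^*}\to e^{1-1/k}$, and $k$ is arbitrary. Finally, Lemma 1(2) with $\theta=2.43$ gives $a_K\le2.43$ and $b_K<1.007$, so $b_K+\sqrt{1+b_K^2}<2.43$. ∎

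**Remark 2.** No rule for choosing the $n^*$ devices has a better worst-case ratio than sorting by $\beta_iG_{t,i}$ with retuned weights. In the first example of Appendix E, retuned DS beats every such rule by a factor that can be made arbitrarily close to $e$.

**Remark 3.** Retuned FS is also within a factor $e$ of any scheduler that knows all future arrivals, but not the channel outcomes. Appendix F gives the proof.

### C. The Best Size for a Given Channel

The lower bound in (3) comes from two networks. One has a single dominant device, and the other has many identical devices. For saturated traffic and large arrays, no network is asymptotically worse than these two.

**Theorem 6.** *Along any sequence of channels and sizes with $M\to\infty$ and $\rho_K$ bounded,*
$$R_K^{\rm sat}=\max\{a_K,b_K\}+o(1).\tag{4}$$
*Moreover,*
$$\lim_{M\to\infty}\ \sup_{s>0}\ \min_{1\le K\le M}R_K^{\rm sat}=e^{1/e},\tag{5}$$
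*and the size $K(e^{1/e})$ attains this limit. In particular, no rule that chooses a fixed size from $(M,s)$ alone guarantees a ratio below $e^{1/e}$.*

*Proof:* See Appendix G. ∎

**Remark 4.** On the channels of Lemma 1(3), with $k$ and then $M$ large, $K(e^{1/e})$ is about $n^*/e$. Shrinking the group by this factor lowers the saturated price from about $e$ to about $e^{1/e}$. The upper bound in (4) is an existence result. It uses specially constructed policies, and we do not claim it for FS-$K$.

## VI. Numerical Results

The constant $e$ is approached only as $p_1\to0$, but the effect is already visible on small arrays. Table I evaluates our formulas with the path loss and threshold of [1], for which $s=25/\mathrm{SNR}$.

**Table I.** Reliability and throughput losses.

| $M$ | SNR | $K$ | $p_K$ | $a_K$ | $b_K$ |
|---|---|---|---|---|---|
| 4 | 7.5 dB | 1 | 0.352 | 1.00 | 1.02 |
| 4 | 7.5 dB | $2=n^*$ | 0.180 | 1.71 | 1.00 |
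| 5 | 10 dB | 2 | 0.758 | 1.09 | 1.08 |
| 5 | 10 dB | $3=n^*$ | 0.544 | 1.34 | 1.00 |

The first channel appears in the simulations of [1]. There, size $n^*$ gains about 2% in throughput over size 1. By Theorem 4, it can force the AoI to be 70% above the optimum.

## VII. Conclusions

We showed that always scheduling the throughput-maximizing number of devices has a worst-case price of exactly $e$. Retuned FS achieves this ratio, and retuned DS has ratio at most $1+\sqrt2$. With the original weights, neither policy has a constant ratio.

For a size chosen from the channel alone, the best constant is $e^{1/e}$ under saturated traffic as $M\to\infty$. For arbitrary arrival rates and array sizes, we have only located it in $[e^{1/e},2.43]$. Its exact value remains open.

## Appendix A: Proof of Lemma 1

For $1\le n<M$, put $z_n=p_{n+1}/p_n$. Dividing $p_n$ by its last summand gives
$$\frac1{1-z_n}=\sum_{j=0}^{M-n}\frac{(M-n)!}{(M-n-j)!\,s^j}.\tag{6}$$
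The right side decreases in $n$, so $z_n$ does too.

*Part 1.* The case $n^*=1$ is trivial. For $n=n^*\ge2$, optimality gives $z_{n-1}\ge(n-1)/n$. Hence
$$p_1/p_n\le z_{n-1}^{-(n-1)}\le\Big(1+\frac1{n-1}\Big)^{n-1}<e.$$

*Part 2.* Let $K=K(\theta)$, so that $a_K\le p_1/p_K\le\theta$. If $K=n^*$, then $b_K=1\le\theta/(e\ln\theta)$. Otherwise $\theta<p_1/p_{K+1}\le z_K^{-K}$. With $y=n^*/K$,
$$b_K\le y\,z_K^{\,n^*-K}\le y\,\theta^{1-y}\le\frac{\theta}{e\ln\theta}.$$

*Part 3.* The law of large numbers for Poisson variables gives $p_1\to0$. Put $z=e^{-1/k}=M/s$. The $j$th term of (6) is at most $z^j$, and it tends to $z^j$ for fixed $n$. Thus $z_n\le z$ for all $n$, and $z_n\to z$ by dominated convergence.

It follows that $np_n/p_1\le nz^{n-1}$, with convergence for each fixed $n$. The sequence $nz^{n-1}$ tends to zero and has the unique maximizer $k$. Hence $n^*=k$ for large $M$.

## Appendix B: Proof of Theorem 1

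Choose a sequence of horizons along which, for every $i$, the time averages of $\mathbb E[D_{t,i}]$ and of the delivery probability converge. Call the limits $\bar D_i$ and $q_i$. Then $NJ^\pi\ge\sum_i\omega_i\bar D_i$.

Given the active set $S$, the delivery probabilities are $p_{|S|}\mathbf 1_S$, so $q\in\Psi$. Each delivery uses a different arrival, so $q_i\le\lambda_i$. In the saturated fixed-size case, the active set always has $K$ elements, so $\sum_iq_i\le Kp_K$.

Fix a device and drop its index. Let $x_t$ indicate a delivery in slot $t$. Given the past and the current state, its mean is at most $p$, where $p=p_1$ in general and $p=p_K$ in the saturated fixed-size case.

The AoI starts at $D_1=2$ and grows by at most one per slot, so $\sum_{t\le T}D_t\ge D_T^2/2$. Thus $\mathbb E[D_T]=O(\sqrt T)$. This makes the boundary terms in the telescoping sums below negligible.

**Third term of (2).** We have
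$$\mathbb E[D_{t+1}-D_t]=1-\mathbb E[x_t(D_t-d_t)]\ge1-p\,\mathbb E[D_t-d_t].$$
Averaging and using $\mathbb E[d_t]\to1/\lambda$ gives $\bar D\ge1/\lambda+1/p$.

**A potential.** Fix $r\in(0,1]$ and an integer $u\ge0$. Put $c=F_r(u)$, $g=u+1/r$ and
$$w(y)=\frac yr-\sum_{k\ge y}(u-k)^+,\qquad y=1,2,\dots$$
Then $w(y+1)-w(y)=1/r+(u-y)^+$ and $w(u+1)=c+w(1)$. We claim that
$$w(y)=y-g+(1-r)w(y+1)+r\min\{w(y+1),\,c+w(1)\}.\tag{7}$$
For $y\le u$, the minimum is $w(y+1)$, and (7) follows from the increment formula. For $y>u$, the minimum is $(u+1)/r$, and both sides equal $y/r$.

**Second term of (2).** Take $r=p$. Let $A_1=1$, and let $A_{t+1}=1$ if $x_t=1$ and $A_{t+1}=A_t+1$ otherwise. Then $D_t\ge A_t+1$, with equality under saturation. Since a delivery has conditional probability at most $p$, (7) gives
$$\mathbb E[A_t+cx_t+w(A_{t+1})-w(A_t)]\ge g.\tag{8}$$
Averaging yields $\bar D\ge1+g-cq$ for every $u$. This forces $q>0$ and proves $\bar D\ge L_p(q)$.

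**First term of (2).** Take $r=\lambda$ and $h(y,d)=\min\{w(y),c+w(d)\}$. We claim that, for $y\ge d\ge1$,
$$y-g+\lambda h(y+1,1)+(1-\lambda)h(y+1,d+1)\ge h(y,d).\tag{9}$$
If $w(y+1)\le c+w(d+1)$, the left side equals $w(y)$ by (7), and the claim holds.

Otherwise $w(y+1)>c+w(d+1)\ge c+w(1)$. By (7) at $d$, the left side of (9) then equals
$$c+w(d)+(y-d)-\lambda\min\{w(d+1)-w(1),\,c\}.$$
The inequality $w(y+1)-w(d+1)>c$ implies
$$\frac{y-d}\lambda>c-\sum_{k>d}(u-k)^+=\frac u\lambda+\sum_{k=1}^d(u-k)^+.$$
The last expression is at least $w(d+1)-w(1)$ if $d\le u$, and it equals $c$ if $d>u$. So the left side of (9) is at least $c+w(d)$, which proves the claim.

Now let $Y_t=D_{t+1}-1$. This equals $d_t$ if $x_t=1$ and $D_t$ otherwise. In both cases $Y_t\ge d_t$ and $cx_t+h(Y_t,d_t)\ge h(D_t,d_t)$. The arrival in slot $t$ is independent of $(Y_t,d_t)$, so (9) gives
$$\mathbb E[Y_t+cx_t+h(D_{t+1},d_{t+1})-h(D_t,d_t)]\ge g.$$
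Averaging and maximizing over $u$ proves $\bar D\ge L_\lambda(q)$.

## Appendix C: Proofs of Lemma 2, Theorem 3 and the Upper Bound in Theorem 4

**Lemma 2.** The expected change of $\sum_i\beta_iD_{t,i}$ in slot $t$ is $\sum_i\beta_i-\mathbb E[W_t(S_t)]$. Since $D_{T+1,i}\ge2=D_{1,i}$, any choice of weights satisfies
$$\frac1T\sum_{t=1}^T\mathbb E[W_t(S_t)]\le\sum_i\beta_i.\tag{10}$$

Since $p_n$ decreases for $n\ge1$, we have $W_t(S)\ge p_{|S|}\sum_{i\in S}\beta_iG_{t,i}$. For every permitted size, the policy considers a set that maximizes this lower bound. Writing $\psi$ as a convex combination of the vertices of $\Psi$ or $\Psi_K$ therefore gives
$$W_t(S_t)\ge\sum_i\psi_i\beta_iG_{t,i}=\sum_i\omega_iG_{t,i}.$$
Finally, $\mathbb E[D_{t,i}]=\mathbb E[G_{t,i}]+\mathbb E[d_{t,i}]$ and $\mathbb E[d_{t,i}]\le1/\lambda_i$. The lemma follows from (10).

**An elementary inequality.** For $b>0$, put $\gamma=b+\sqrt{1+b^2}$. Then $\gamma(1+x^2)-2(b+x)=\gamma(x-1/\gamma)^2\ge0$. Taking $x=q/\lambda$ and using (1), we obtain
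$$\frac bq+\frac1\lambda\le\big(b+\sqrt{1+b^2}\big)L_\lambda(q),\qquad0<q\le\lambda.\tag{11}$$

Let $\pi$ be any informed policy of finite cost, and take $q$ from Theorem 1.

**Theorem 3.** Retuned DS uses the minimizer of $U$ over $\Psi$, so its cost is at most $U(q)$. By (2) and (11) with $b=1$, we have $U(q)\le(1+\sqrt2)J^\pi$.

**Upper bound in Theorem 4.** Put $\psi_i=\min\{p_K,q_i/b_K\}$. Since $\sum_iq_i\le C$, we have $\psi\in\Psi_K$, so retuned FS-$K$ costs at most $U(\psi)$.

If $\psi_i=q_i/b_K$, apply (11) with $b=b_K$. If $\psi_i=p_K$, then $1/\lambda_i\ge1$ gives
$$\frac1{p_K}+\frac1{\lambda_i}\le a_K\Big(\frac1{p_1}+\frac1{\lambda_i}\Big).$$
By (2), $U(\psi)$ is at most $J^\pi$ times the right side of (3). Taking the infimum over $\pi$ completes both proofs.

## Appendix D: Proof of Theorem 2

Write $v_i=\omega_i/\lambda_i$.

**Lower bound.** Fix an integer $m\ge4$. Take $M$ *fast* devices with $\lambda_i=\omega_i=1$. Add $Mm$ *slow* devices with $\lambda_i=4/m$ and $\omega_i=m^{-2}$.

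Every nonnegative vector with sum $C$ and entries at most $C/M\le p_{n^*}$ lies in $\Psi$. In particular, $\psi_i=C\sqrt{v_i}/\sum_j\sqrt{v_j}$ is feasible. By Cauchy–Schwarz, it is the unique minimizer of $\sum_iv_i/\psi_i$. After rescaling, the original weights are thus $1$ for fast devices and $1/(2\sqrt m)$ for slow ones.

In any slot $t\ge m$, at least $M$ slow devices have not been scheduled in the preceding $m-1$ slots. Let $i$ be one of them. Given $\mathcal H_t$, its arrivals in those slots are still i.i.d. Bernoulli, and are independent of the other devices' states. Moreover,
$$D_{t,i}-d_{t,i}\ge m-\min\{d_{t,i},m\}.$$
The right side depends only on those arrivals. Its conditional mean is at least $m-1/\lambda_i\ge m/2$. Hence $\beta_iG_{t,i}\ge\sqrt m/4$.

We claim that a fast device $j$ with $G_{t,j}=D_{t,j}-1<\sqrt m/4$ is not scheduled in slot $t$. With the reduction, this holds because $M$ devices have larger scores.

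Without the reduction, suppose that $j\in S$. One of the $M$ slow devices above, say $i$, lies outside $S$. Replace $j$ by $i$, and put $\bar p=\mathbb E[p_{1+n_t(S\setminus\{j\})}\mid\mathcal H_t]$. The term $\bar pG_{t,j}$ of $W_t$ is replaced by a term of at least $\bar p\sqrt m/4$. No other term decreases, because $j$ was certainly active. So $S$ was not a maximizer, which proves the claim.

Each fast device therefore has delivery rate at most $4/\sqrt m$. By (1) and (2), the cost $J$ satisfies $NJ\ge M\sqrt m/8$.

For comparison, apply Lemma 2 with $\psi_i=C/(2M)$ for fast devices and $\psi_i=C/(2Mm)$ for slow ones. This gives
$$NJ^*\le\frac{4M^2}C+\frac{5M}4\le\frac{6M^2}C.$$
Thus $J/J^*\ge C\sqrt m/(48M)$, where $N=M(m+1)$.

**Upper bound.** Let $\psi$ be the original minimizer for an arbitrary network. Put $y_i=v_i/\psi_i^2$ and $V=\sum_iy_i\psi_i$. First-order optimality gives $p_{|S|}\sum_{i\in S}y_i\le V$ for all $|S|\le M$. Equality holds for every set used in a convex representation of $\psi$.

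Singletons give $y_i\le V/p_1$. Each device $i$ belongs to a set with equality, of some size $n$. If $n=1$, then $y_i=V/p_1$. If $n>1$, deleting $i$ gives $y_i\ge V(1/p_n-1/p_{n-1})$. Consequently $\beta_i=\sqrt{v_iy_i}=\Theta(\sqrt{v_iV})$.

All the policies considered satisfy $W_t(S_t)\ge p_M\max_i\beta_iG_{t,i}$. Using (10), $\lambda_i\le1$ and Cauchy–Schwarz,
$$\begin{aligned}NJ&\le\sum_iv_i+\frac1{p_M}\Big(\sum_i\frac{\omega_i}{\beta_i}\Big)\Big(\sum_i\beta_i\Big)\\&\le\sum_iv_i+O(\sqrt N)\Big(\sum_i\sqrt{\omega_i}\Big)\Big(\sum_iv_i\Big)^{1/2}.\end{aligned}$$
Theorem 1 and (1) give $NJ^*\ge\sum_iv_i$ and $NJ^*\ge(\sum_i\sqrt{\omega_i})^2/(2C)$. Hence $J=O(\sqrt N)J^*$.

## Appendix E: Proof of the Lower Bound in Theorem 4

Both networks below are saturated.

**One dominant device.** Take $N=M+1$, $\omega_1=1$ and $\omega_i=\varepsilon^2$ for $i>1$. Theorem 1 gives $NJ_K^*\ge1+1/p_K$.

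The vector with $\psi_1=(1-\varepsilon)p_1$ and $\psi_i=\varepsilon p_1/M$ for $i>1$ lies in $\Psi$. Retuned DS costs at most $U(\psi)$, and $NU(\psi)\to1+1/p_1$ as $\varepsilon\to0$. Hence $R_K^{\rm sat}\ge a_K$.

**Many identical devices.** Take $N=mn^*$ devices of unit weight. Theorem 1, (1) and Cauchy–Schwarz give $J_K^*\ge N/(2Kp_K)$.

For comparison, split the devices into $n^*$ groups of size $m$. Serve each group cyclically, scheduling one device until it succeeds. The time $X$ between two deliveries of a device is a sum of $m$ independent geometric variables, and $\mathbb E[X]=N/C$. By the renewal-reward theorem, the cost is
$$1+\frac{\mathbb E[X(X+1)]}{2\mathbb E[X]}=\frac N{2C}+\frac{1-p_{n^*}}{2p_{n^*}}+\frac32.$$
Letting $m\to\infty$ gives $R_K^{\rm sat}\ge b_K$.

## Appendix F: Proof of Remark 3

Consider a scheduler of finite cost that knows all arrivals, and use the notation of Appendix B. The proofs of $q\in\Psi$ and $\bar D\ge1/\lambda+1/p_1$ are unchanged.

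Since $Y_t\ge\max\{A_{t+1},d_t\}$, every integer $u\ge1$ satisfies
$$Y_t\ge u-(u-A_{t+1})^++(d_t-u)^+.$$
Averaging gives $\bar D\ge1+u-qu(u-1)/2+(1-\lambda)^u/\lambda$. In particular, $q>0$.

Take $u=\lfloor1/q\rfloor$. Then $u-qu(u-1)/2\ge(u+1)/2\ge1/(2q)$. Also,
$$e^{-\lambda u}-(1-\lambda)^u\le ue^{-\lambda(u-1)}\lambda^2/2\le\lambda.$$
Therefore
$$\bar D\ge\frac1{2q}+\frac{e^{-\lambda/q}}\lambda\ge\frac38\Big(\frac1q+\frac1\lambda\Big).$$
The last step uses $y/8+e^{-y}\ge(1+\ln8)/8>3/8$ with $y=\lambda/q$. Using this bound in place of (11) in Appendix C shows that retuned FS has ratio at most $\max\{a_{n^*},8/3\}<e$.

## Appendix G: Proof of Theorem 6

All networks in this appendix are saturated, so $D_{t,i}=A_{t,i}+1$. Given an admissible policy $\pi$ of finite cost, we construct two policies of size $K$. The first works when $K$ is large, and the second when $C$ is small.

### A. A Scaling Inequality

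For every $\rho\ge a_K$ and $q>0$, we claim that
$$L_{p_K}(q/\rho)\le\rho L_{p_1}(q).\tag{12}$$

On $(k,k+1)$ we have $uH'(u)-2H(u)=k(k+1-u)\ge0$, so $H(u)/u^2$ is nondecreasing. Since $1\le a_K\le p_1/p_K$, it follows that $F_{p_K}(a_Ku)\ge a_K^2F_{p_1}(u)$. Substituting $a_Ku$ for $u$ in the definition of $L_{p_K}$ proves (12) for $\rho=a_K$.

For larger $\rho$, it suffices to show that $qL_r(q)$ is nondecreasing in $q$. For $q\ge r$, the function $L_r$ is constant. For $q<r$, the maximum is attained at an integer $u\ge1$ with
$$u-1\le1/q-1/r\le u.\tag{13}$$
On this range, the derivative of $qL_r(q)$ is $1+1/r+u-2qF_r(u)$. It is nonnegative because $2F_r(u)\le(1/r+u)^2-1$ and $q\le1/(1/r+u-1)$.

### B. Large Groups

For $0<q\le r$, choose $u$ as in (13) and consider the following renewal process. After each success, it rests for $u-1$ or $u$ slots, with mean $1/q-1/r$. It then *requests* service in each slot until it succeeds. Each request succeeds with probability $r$.

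In stationarity, this process has success rate $q$ and requests with probability $q/r$. Define its age $V_t$ in the same way as $A_t$. It rests when $V_t<u$ and requests when $V_t>u$, so (8) holds with equality. Therefore
$$1+\mathbb E[V_t]=1+1/r+u-qF_r(u)=L_r(q).\tag{14}$$

Fix $\varepsilon\in[1/K,1/3)$, and put $\rho=\rho_K/(1-3\varepsilon)$. Take the vector $q$ given by Theorem 1 for $\pi$. Define $q_i'=\min\{p_K,q_i/\rho\}$ and $f_i=q_i'/p_K$. Since $\rho_K\ge b_K$, we have $\sum_if_i\le(1-3\varepsilon)K$.

For each device, the BS runs an independent stationary copy of the process with parameters $(r,q)=(p_K,q_i')$. In each slot it acts as follows.

1. It schedules an independently drawn reserve set of at most $\lceil\varepsilon K\rceil$ devices, with inclusion probabilities $\varepsilon f_i$.
2. If at most $K-\lceil\varepsilon K\rceil$ processes request service, it also schedules their devices. Otherwise the slot is called *congested*.
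3. It adds arbitrary devices until exactly $K$ are scheduled.

A requesting process uses the real channel outcome if its device is scheduled. Otherwise it uses a private coin of bias $p_K$. Exactly $K$ devices transmit in each slot, so these outcomes are i.i.d. whatever the schedule. The processes thus remain independent and stationary.

Let $\mathcal E$ be the event that the last success of process $i$ before slot $t$ occurred in a congested slot $\tau\ge1$. Outside $\mathcal E$ we have $A_{t,i}\le V_{t,i}$.

On $\mathcal E$, at least $K-\lceil\varepsilon K\rceil\ge(1-2\varepsilon)K$ other processes requested service in slot $\tau$. The time of the last success of process $i$ is independent of those processes. In any slot, their number of requests has mean at most $(1-3\varepsilon)K$ and variance at most $K$. Chebyshev's inequality gives $\Pr(\mathcal E)\le1/(\varepsilon^2K)$.

The reserve set alone delivers an update of device $i$ with probability $\varepsilon q_i'$ in each slot. Hence $\mathbb E[A_{t,i}^2]\le2/(\varepsilon q_i')^2$. By Cauchy–Schwarz, (14) and (1),
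$$\mathbb E[D_{t,i}]\le L_{p_K}(q_i')+\frac{\sqrt2}{\varepsilon^2\sqrt K\,q_i'}\le\Big(1+\frac3{\varepsilon^2\sqrt K}\Big)L_{p_K}(q_i').$$
By (12), $L_{p_K}(q_i')=L_{p_K}(q_i/\rho)\le\rho L_{p_1}(q_i)$. Apply (2) and take $\varepsilon=K^{-1/6}$. For $K>729$, this yields
$$R_K^{\rm sat}\le\rho_K\,\frac{1+3K^{-1/6}}{1-3K^{-1/6}}.\tag{15}$$

### C. Small Throughput

Assume that $C<1$. The BS simulates $\pi$ on a slower clock.

Divide each simulated slot into *steps*. A step either reveals the next successful device in index order, or announces that none remains and ends the slot. Given the past, a step reveals device $i$ with some probability $x_i$. These probabilities satisfy $x_i\le p_1$ and $\sum_ix_i\le C$. Put
$$\tilde p=p_K(1-p_K)^{K-1},\qquad\mu=\max\Big\{\frac{p_1}{\tilde p},\frac C{K\tilde p}\Big\}\ge1.$$
Since $(1-p_K)^{K-1}\ge1-C$ and $p_1/p_K\le(1+C)a_K$,
$$\mu\le\rho_K\frac{1+C}{1-C}.\tag{16}$$

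To attempt a step in one real slot, the BS draws a set $B$ of at most $K$ devices with inclusion probabilities $x_i/(\mu\tilde p)$. It pads $B$ to size $K$ and schedules the result.

If exactly one transmission succeeds and its device $i$ lies in $B$, the step reveals $i$. This has probability $x_i/\mu$. In all other cases, the BS uses a private coin to announce "none", with overall probability $(1-\sum_ix_i)/\mu$. With the remaining probability $1-1/\mu$, it repeats the attempt in the next slot.

The step durations are i.i.d. geometric with mean $\mu$, and are independent of the step outcomes. The simulated run has the law of $\pi$, and every simulated success is a real delivery.

Let $\tau_t$ be the real duration of simulated slot $t$, and let $\mathcal F_{t-1}$ be the history before that slot. The number of steps in the slot has conditional mean at most $1+C$. Its conditional second moment is at most $1+3C+C^2\le5$. Thus
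$$m_t:=\mathbb E[\tau_t\mid\mathcal F_{t-1}]\le\mu(1+C),\qquad\mathbb E[\tau_t^2]\le10\mu^2.$$

Fix a device and a simulated horizon $T$. Cut $\{1,\dots,T\}$ into blocks after each simulated success of this device. Let block $j$ have simulated length $X_j$ and real length $X_j'$. If $\bar A$ is the time average of $\mathbb E[A_t]$ under $\pi$ up to $T$, then $\mathbb E\sum_jX_j^2\le2T\bar A$. Also,
$$X_j'\le\mu(1+C)X_j+|\xi_j|,\qquad\xi_j=\sum_{t\in\text{block }j}(\tau_t-m_t).$$
The block containing $t$ is determined by $\mathcal F_{t-1}$. Orthogonality of martingale differences therefore gives $\mathbb E\sum_j\xi_j^2\le10\mu^2T$.

Let $\sigma_j$ be the real duration of the simulated slot preceding block $j$, with $\sigma_1=0$. Then $\mathbb E\sum_j\sigma_j^2\le10\mu^2T$. In the $l$th real slot of block $j$, the real value of $A$ is at most $\sigma_j+l$. Its sum over all blocks is thus at most $\frac12\sum_j(X_j'+\sigma_j+1)^2$. By Minkowski's inequality and $2\sqrt{10}\mu+1\le8\mu$, the expectation of this sum is at most
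$$\frac{\mu^2T}2\Big((1+C)\sqrt{2\bar A}+8\Big)^2\le\mu^2T\Big((1+\varepsilon)(1+C)^2\bar A+32(1+1/\varepsilon)\Big)$$
for every $\varepsilon>0$.

For a real horizon $T'$, take $T=\lceil(1+\varepsilon)T'/\mu\rceil$. These $T$ simulated slots contain at least $T$ steps. They therefore cover the first $T'$ real slots, except with probability exponentially small in $T'$. On the exceptional event, the sum of $A$ up to $T'$ is at most $T'^2$, so this event is negligible.

Let $\bar\omega=\frac1N\sum_i\omega_i$. Summing over devices gives
$$J_K^*\le\mu\big((1+\varepsilon)^2(1+C)^2J^\pi+c_\varepsilon\bar\omega\big),$$
where $c_\varepsilon$ depends only on $\varepsilon$. By (2), $\bar\omega\le p_1J^\pi\le CJ^\pi$. Using (16), and letting first $C$ and then $\varepsilon$ tend to zero, we obtain
$$R_K^{\rm sat}\le(1+o(1))\rho_K\quad\text{as }C\to0,\tag{17}$$
uniformly in $M$, $s$ and $K$.

### D. Completion of the Proof

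Theorem 4 gives the lower bound in (4). For the upper bound, we may pass to a subsequence on which $K\to\infty$ or $K$ is constant. The first case follows from (15).

In the second case, let $b$ bound $b_K$, and fix an integer $n>bK$. By Stirling's formula, $e^{-s}s^m/m!\le m^{-1/2}$ for all $s>0$ and $m\ge1$. Hence $p_1-p_n\to0$ as $M\to\infty$. From $np_n\le C\le bKp_1$, we get
$$(n-bK)p_1\le n(p_1-p_n)\to0.$$
Thus $C\to0$, and (17) applies. This proves (4).

Lemma 1(2) with $\theta=e^{1/e}$ gives $\rho_{K(\theta)}\le e^{1/e}$ on every channel. Together with (4), this proves the upper bound in (5).

For the lower bound, use the channels of Lemma 1(3). Every $K\ge k/e$ satisfies
$$a_K\ge a_{\lceil k/e\rceil}\to e^{(\lceil k/e\rceil-1)/k}\ge e^{1/e-1/k}.$$
For each of the finitely many $K<k/e$, put $x=K/k$. Then $b_K\to e^{x-1}/x$. This function decreases on $(0,1]$, so it exceeds its value $e^{1/e}$ at $x=1/e$. By Theorem 4,
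$$\liminf_{M\to\infty}\ \sup_s\ \min_KR_K^{\rm sat}\ge e^{1/e-1/k}.$$
Letting $k\to\infty$ proves (5). ∎
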